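# Convergence of the ε-accelerated EM algorithm in analytic models with singular information

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM algorithm converges slowly when much of the information is missing. Kuroda and Sakakihara (2006) applied the vector ε algorithm to a linearly convergent EM sequence and proved that the transformed sequence has the same limit. Linear convergence can fail when the observed information is singular, and in this paper we remove that assumption. We consider a nonterminating EM sequence that converges to an interior point where the log-likelihood is real analytic, the $Q$-function is smooth and the complete-data information is positive definite. We prove that the ε-accelerated sequence converges to the same point, whatever the rank of the observed information. Analyticity cannot be replaced by infinite differentiability. If the EM sequence converges sublinearly, its error has order $t^{-\alpha}$ with $0<\alpha\le1$, and the ratio of the transformed error to the EM error has upper limit at least $1/(1+\alpha)$. This bound is attained. We then give a switched ε algorithm that, under the same assumptions, accelerates both linear and sublinear convergence.

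*Keywords:* Vector ε algorithm; EM algorithm; Singular information; Sublinear convergence

## 1. Introduction

The EM algorithm of Dempster et al. (1977) is the standard method for maximizing a likelihood when data are incomplete. Its speed is governed by the fraction of missing information. When the observed information matrix is singular at the limit, this fraction equals one in some direction, and the error may decrease only like a power of the iteration number. Overspecified mixtures are a familiar case (Dwivedi et al., 2020).

Several accelerators need nothing but EM iterates, among them those of Varadhan and Roland (2008) and Henderson and Varadhan (2019). One of the simplest is the ε-accelerated EM algorithm of Kuroda and Sakakihara (2006), which applies the vector ε algorithm of Wynn (1962) to three consecutive iterates. Their main theorem states that the transformed sequence converges to the limit of the EM sequence. Its proof assumes linear convergence with a rate $\lambda<1$ and divides by $1-\lambda$. Wang et al. (2008) proved convergence and acceleration for vector sequences, also in the linear setting, and Kuroda et al. (2015) added a restarting procedure.

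Sublinear convergence is harder to treat. No single transformation accelerates all logarithmically convergent sequences (Delahaye and Germain-Bonne, 1982). Positive results concern special classes, such as scalar fixed point sequences (Sablonnière, 1987) and vector sequences of a prescribed asymptotic form (Osada, 1992). To our knowledge, even the convergence of the ε-accelerated EM algorithm has not been established for vector parameters with singular information.

In this paper, we assume an analytic log-likelihood and regular complete data at an interior limit point. We assume nothing about the rank of the observed information, and the limit need not be an isolated stationary point or a local maximum. We prove that the ε-accelerated sequence converges to this limit. We also prove that it never accelerates sublinear convergence, and that a change in the choice of the three iterates repairs this defect. The first result rests on a lower bound for second differences, which follows from the symmetry of the Hessian. The others use a discrete form of an argument of Kurdyka et al. (2000) for gradient flows.

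Section 2 recalls the vector ε algorithm, and Section 3 describes the ε-accelerated EM algorithm and its switched version. Section 4 states the theorems, and Section 5 gives examples. The proofs are in the appendices.

## 2. The vector ε algorithm

For $z\in\mathbb R^d\setminus\{0\}$, let $[z]^{-1}=z/\|z\|^2$, where the norm is Euclidean. The first extrapolation of the vector ε algorithm is

$$\mathcal E(z_0,z_1,z_2)=z_1+\Big[[z_0-z_1]^{-1}+[z_2-z_1]^{-1}\Big]^{-1}.$$

Expanding the square gives $\|[z]^{-1}+[w]^{-1}\|=\|z+w\|/(\|z\|\|w\|)$. Hence $\mathcal E$ is defined exactly when $z_0-z_1$, $z_2-z_1$ and $z_0-2z_1+z_2$ are nonzero, and then

$$\|\mathcal E(z_0,z_1,z_2)-z_1\|=\frac{\|z_1-z_0\|\,\|z_2-z_1\|}{\|z_0-2z_1+z_2\|}.\tag{1}$$

The map $\mathcal E$ is continuous on its open domain and commutes with translations and dilations. For fixed $0<\mu<1$, direct calculation gives $\mathcal E(z,\mu z,\mu^2z)=0$. By compactness of the unit sphere,

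$$\mathcal E\big(z,\ \mu z+o(\|z\|),\ \mu^2z+o(\|z\|)\big)=o(\|z\|).\tag{2}$$

## 3. The ε-accelerated EM algorithm

Let $y$ be the observed data, with log-likelihood $\ell(\theta)$ for $\theta\in\Theta\subset\mathbb R^d$. Let $X$ be the complete data, with density $f(\cdot|\theta)$. Starting from $\theta^{(0)}$, the algorithm of Kuroda and Sakakihara (2006) repeats three steps.

*E-step:* Form $Q(\theta|\theta^{(t-1)})=E[\log f(X|\theta)\,|\,y,\theta^{(t-1)}]$.

*M-step:* Let $\theta^{(t)}$ maximize $Q(\cdot|\theta^{(t-1)})$ over $\Theta$.

*ε-acceleration:* Put $\dot\theta^{(t-2)}=\mathcal E(\theta^{(t-2)},\theta^{(t-1)},\theta^{(t)})$.

We also consider the following replacement for the last step.

*Switched ε-acceleration:* With $i=\lfloor t/4\rfloor$ and $j=\lfloor t/2\rfloor$, put

$$\ddot\theta^{(t)}=\begin{cases}\mathcal E(\theta^{(i)},\theta^{(j)},\theta^{(t)})&\text{if }\|\theta^{(t)}-\theta^{(j)}\|\ge\frac14\|\theta^{(j)}-\theta^{(i)}\|,\\ \dot\theta^{(t-2)}&\text{otherwise.}\end{cases}\tag{3}$$

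Neither version alters the EM sequence, and each evaluation costs $O(d)$ operations. If (3) is evaluated only at powers of two, the storage is also $O(d)$. The idea of extracting a linearly convergent subsequence before extrapolating is classical; see Brezinski et al. (1983).

## 4. Convergence of the ε-accelerated EM algorithm

Let $\nabla_1$ denote differentiation in the first argument of $Q$. We make three assumptions.

**(A1)** The EM sequence converges to an interior point $\theta^*$ of $\Theta$ and is not eventually constant.

**(A2)** The function $\ell$ is real analytic near $\theta^*$.

**(A3)** The function $Q$ is of class $C^3$ near $(\theta^*,\theta^*)$, and $I_c=-\nabla_1^2Q(\theta^*|\theta^*)$ is positive definite.

Assumptions (A2) and (A3) hold for regular exponential families of complete data (Example 1).

Let $I_o=-\nabla^2\ell(\theta^*)$ be the observed information. By Jensen's inequality, $\ell(\theta)-Q(\theta|\theta')$ is smallest at $\theta=\theta'$. Therefore

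$$\nabla\ell(\theta')=\nabla_1Q(\theta'|\theta'),\qquad I_c-I_o\text{ is positive semidefinite}.\tag{4}$$

The rate matrix $J=I-I_c^{-1}I_o$ thus has nonnegative eigenvalues, and 1 is among them exactly when $I_o$ is singular. We write

$$x_t=\theta^{(t)}-\theta^*,\qquad r_t=\|x_t\|,\qquad F(x)=\ell(\theta^*)-\ell(\theta^*+x).$$

The symbol $\asymp$ means that a ratio stays between two positive constants.

**Theorem 1.** *Under (A1)–(A3), $\dot\theta^{(t)}$ is defined for all large $t$, and*

$$\|\dot\theta^{(t)}-\theta^*\|=O\big(\|\theta^{(t)}-\theta^*\|\big).$$

*In particular, the ε-accelerated sequence converges to $\theta^*$.*

**Proof.** See Appendix B.

Example 4 shows that this theorem is false for $C^\infty$ log-likelihoods, even strictly concave ones. To compare speeds, we use the customary notion (Brezinski and Redivo Zaglia, 1991).

**Definition 2.** Let $\hat\theta^{(t)}$ be computed from $\theta^{(0)},\dots,\theta^{(t)}$. It *accelerates* the EM sequence if $\|\hat\theta^{(t)}-\theta^*\|/r_t\to0$.

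For the ε-accelerated algorithm, $\hat\theta^{(t)}$ is $\dot\theta^{(t-2)}$.

**Theorem 3.** *Under (A1)–(A3), exactly one of the following cases occurs.*

*(a) There is an eigenvalue $\lambda\in[0,1)$ of $J$ such that $x_{t+1}=\lambda x_t+o(r_t)$. Then $\|\dot\theta^{(t)}-\theta^*\|=o(r_{t+1})$. If $\lambda>0$, the ε algorithm accelerates the EM sequence.*

*(b) There is a rational $\alpha\in(0,1]$ such that*

$$r_t\asymp t^{-\alpha},\qquad x_s=(s/t)^{-\alpha}x_t+o(r_t),\tag{5}$$

*uniformly for $s/t$ in compact subsets of $(0,\infty)$. Then the ε algorithm does not accelerate the EM sequence, and in fact*

$$\frac1{1+\alpha}\le\limsup_{t\to\infty}\frac{\|\dot\theta^{(t)}-\theta^*\|}{\|\theta^{(t+2)}-\theta^*\|}<\infty.\tag{6}$$

**Proof.** See Appendix B.

We call the convergence *superlinear* in case (a) with $\lambda=0$, *linear* in case (a) with $\lambda>0$, and *sublinear* in case (b).

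Next we show that the lower bound in (6) is attained. Let $K=\ker I_o$, and let $K'$ be its orthogonal complement for the scalar product defined by $I_c$. By the implicit function theorem, for small $u\in K$ there is a unique small $\zeta(u)\in K'$ such that the derivative of $F$ at $u+\zeta(u)$ vanishes along $K'$. The function $\varphi(u)=F(u+\zeta(u))$ is analytic. At a local maximum of $\ell$, it is the drop in the profile log-likelihood.

**Theorem 4.** *Assume (A1)–(A3) and sublinear convergence. Then $\varphi\not\equiv0$. Let $P$ be its first nonzero homogeneous term, of degree $p\ge3$. If $\alpha=1/(p-2)$, then*

$$\dot\theta^{(t)}-\theta^*=\frac1{1+\alpha}\,(\theta^{(t)}-\theta^*)+o(r_t).$$

*The equality $\alpha=1/(p-2)$ holds whenever $\nabla P$ has no zero in $K\setminus\{0\}$. In particular, it holds whenever $I_o$ has rank $d-1$.*

**Proof.** See Appendix B.

For $d=1$, the factor $(p-2)/(p-1)$ is the known effect of Aitken's process on a logarithmic fixed point sequence. The switched algorithm does better, without being given $\alpha$, $\lambda$ or the type of convergence.

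**Theorem 5.** *Under (A1)–(A3), $\ddot\theta^{(t)}$ is defined for all large $t$ and converges to $\theta^*$. It accelerates the EM sequence whenever that sequence converges linearly or sublinearly.*

**Proof.** See Appendix B.

By comparison, the acceleration of Louis (1982) uses an estimate of $(I-J)^{-1}$, a matrix that does not exist when $I_o$ is singular. Formula (3) involves no matrix.

## 5. Examples

**Example 1** (*Exponential families*). Let the complete data follow a minimal exponential family with density $\exp\{\langle\eta(\theta),S\rangle-\psi(\eta(\theta))\}$. Suppose that (A1) holds and that $\ell$ is finite near $\theta^*$. Suppose also that $\eta$ is an analytic local diffeomorphism at $\theta^*$ into the interior of the natural parameter space.

Then $\exp(\ell+\psi)$ is a Laplace transform in $\eta$, and its logarithmic gradient is $E[S|y,\theta]$. Hence $\ell$ and $Q$ are analytic. The M-step equations give $\nabla_1Q(\theta^*|\theta^*)=0$ in the limit, so $I_c=D\eta^{\mathsf T}\,\nabla^2\psi\,D\eta$ is positive definite. Thus (A2) and (A3) hold. This covers incomplete multivariate normal data, normal mixtures and latent class models at interior limits, whether or not the observed model is identifiable.

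**Example 2** (*A mixture with zero observed information*). Fit $\frac12N(\theta,I)+\frac12N(-\theta,I)$ to data $y_1,\dots,y_n\in\mathbb R^d$ with $n^{-1}\sum y_iy_i^{\mathsf T}=I$. The EM map is

$$M(\theta)=n^{-1}\sum_i y_i\tanh\langle\theta,y_i\rangle.$$

For $\theta\ne0$ we have $\langle\theta,M(\theta)\rangle>0$ and $\|M(\theta)\|^2\le n^{-1}\sum\tanh^2\langle\theta,y_i\rangle<\|\theta\|^2$. So every nonzero start satisfies (A1) with $\theta^*=0$.

Here $I_c=nI$ and $I_o=0$, and $P(u)=\frac1{12}\sum\langle u,y_i\rangle^4$ is positive definite. Theorems 3–5 give

$$\|\theta^{(t)}\|\asymp t^{-1/2},\qquad\dot\theta^{(t)}=\tfrac23\theta^{(t)}+o(t^{-1/2}),\qquad\ddot\theta^{(t)}=o(t^{-1/2}).$$

**Example 3** (*Contingency tables with a boundary limit*). Let $\pi_i$ be cell probabilities. Suppose that $n_j>0$ of the $n$ observations are known only to lie in a set $B_j$ of cells, and that the sets $B_j$ cover the table. From a positive start, the EM update is

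$$\pi_i\mapsto\pi_i\gamma_i,\qquad\gamma_i=\frac1n\sum_{j:\,i\in B_j}\frac{n_j}{\pi(B_j)}>0.$$

Suppose that the sequence converges without terminating. Some limiting probabilities may vanish, but each $\pi(B_j)$ stays away from zero because the likelihood increases.

Put $u_i=\sqrt{\pi_i}$. Take $F=\|u\|^2-\ell/n$, centered at the limit, and $G=\operatorname{diag}(2+2\sqrt{\gamma_i})$. Both are analytic in $u$, and the EM step $v$ in these coordinates satisfies $Gv=-\nabla F$. At the limit, $\gamma_i=1$ whenever $u_i>0$, and the Cauchy–Schwarz inequality gives

$$\langle w,\nabla^2F\,w\rangle\le\sum_i2(1-\gamma_i)w_i^2+4\sum_{i:\,u_i>0}w_i^2\le\langle w,Gw\rangle.$$

These are the only properties used in the proofs, as noted after Lemma 6. Hence Theorems 1, 3 and 5 hold for the square roots of the probabilities, also on the boundary.

**Example 4** (*Smoothness is not enough*). Let $\chi\ge0$ be a nonzero $C^\infty$ function supported in $[1,3/2]$. Define an even, strictly convex $C^\infty$ function by $F(0)=F'(0)=0$ and

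$$F''(x)=e^{-1/x^2}+\sum_{n\ge1}e^{-n^2}\chi(2^n|x|).$$

Let $Y$ be Bernoulli with success probability $e^{-1-F(\theta)}$, and let $Z\sim N(\theta,1)$ be independent of $Y$. We observe $Y=1$, and $Z$ is missing. Then $Q(\theta|\theta')=-F(\theta)-(\theta-\theta')^2/2+\text{const}$, so

$$\theta^{(t+1)}+F'(\theta^{(t+1)})=\theta^{(t)}.$$

From any positive start, the sequence decreases to the unique maximum likelihood estimate $0$, and $\theta^{(t+1)}/\theta^{(t)}\to1$. Assumptions (A1) and (A3) hold. By (1) and the mean value theorem,

$$|\dot\theta^{(t)}-\theta^{(t+1)}|=F'(\theta^{(t+1)})/F''(\xi_t),\qquad\theta^{(t+2)}<\xi_t<\theta^{(t+1)}.$$

On $[3\cdot2^{-n-1},2^{1-n}]$ we have $F'\ge2^{-n}e^{-n^2}\int\chi$ and $F''\le\exp(-4^{n-1})$. For large $n$, this interval contains two consecutive iterates. Hence the ε-accelerated sequence is unbounded.

## 6. Concluding remarks

Under (A1)–(A3), the ε-accelerated EM algorithm preserves the limit without any condition on the observed information. It accelerates linear convergence, but in the sublinear case it gains at most a constant factor along a subsequence. The switched algorithm accelerates in both cases.

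These results are asymptotic and assume exact arithmetic, and Theorem 5 gives no rate for the error ratio. We have not determined whether the ratio in (6) converges when $\alpha\ne1/(p-2)$. Ding (2026) and Do et al. (2026) proved that continuous analytic gradient trajectories do not oscillate. An analogue for EM sequences may settle this question and the behavior of the higher columns of the ε table.

## Appendix A

We prove four lemmas under (A1)–(A3). Statements about sequences refer to large $t$, and $c,C$ denote positive constants. Put

$$v_t=x_{t+1}-x_t,\qquad a_t=v_{t+1}-v_t,\qquad H(x)=\nabla^2F(x),\qquad b_t=H(x_t)v_t.$$

**Lemma 6.** *There are matrices $G_t\to I_c$ such that*

$$G_tv_t=-\nabla F(x_t),\qquad\|G_{t+1}-G_t\|=O(\|v_t\|+\|v_{t+1}\|).\tag{7}$$

*Consequently $\nabla F(0)=0$, the vectors $x_t$ and $v_t$ are nonzero, $\|v_{t+1}\|=O(\|v_t\|)$, and*

$$G_{t+1}a_t=-b_t+O(\|v_t\|^2).\tag{8}$$

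**Proof.** The M-step gives $\nabla_1Q(\theta^{(t+1)}|\theta^{(t)})=0$. By (4) and (A3), we obtain (7) with

$$G_t=-\int_0^1\nabla_1^2Q(\theta^{(t)}+sv_t|\theta^{(t)})\,ds.$$

Letting $t\to\infty$ gives $\nabla F(0)=0$. Since $\nabla F$ is Lipschitz,

$$\|v_{t+1}\|\le C\|\nabla F(x_t+v_t)\|=O(\|v_t\|).$$

One zero step would therefore force all later steps to vanish, contrary to (A1). So $v_t\neq0$, and then $x_t\ne0$ by (7). Finally, subtracting two consecutive equations (7) gives

$$G_{t+1}a_t=-\nabla F(x_{t+1})+\nabla F(x_t)-(G_{t+1}-G_t)v_t,$$

which implies (8). □

From now on we use only (7), the analyticity of $F$, and the facts that $I_c$ is positive definite and $I_c-H(0)$ is positive semidefinite.

The next lemma is a Hessian analogue of the Bochnak–Łojasiewicz inequality. Like that inequality, it follows from the curve selection lemma: a point in the closure of a semianalytic set is the starting point of an analytic arc that lies in the set for small positive parameter values (Łojasiewicz, 1965).

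**Lemma 7.** *For each $c>0$ there is a neighborhood of $0$ on which*

$$\|w\|=1,\quad\langle w,\nabla F(x)\rangle\ge c\|\nabla F(x)\|\quad\Longrightarrow\quad\|x\|\,\|H(x)w\|\ge\tfrac c2\|\nabla F(x)\|.$$

**Proof.** The pairs $(x,w)$ that violate the implication form a semianalytic set, on which $\nabla F(x)\neq0$. If the lemma fails, this set contains an analytic arc $(x(s),w(s))$, $s>0$, with $x(0)=0$. Write

$$x(s)=s^i\xi+\cdots,\qquad\nabla F(x(s))=s^jg+\cdots,$$

with $\xi,g\ne0$. Since $\nabla F(0)=0$, we have $j\ge i\ge1$. Also $\langle w(0),g\rangle\ge c\|g\|$ and $\|x'\|/\|x\|=(i+o(1))/s$. By the symmetry of $H$,

$$\big(jc\|g\|+o(1)\big)s^{j-1}\le\Big\langle w,\frac d{ds}\nabla F(x(s))\Big\rangle=\langle H(x)w,x'\rangle\le\Big(\frac{ic}2\|g\|+o(1)\Big)s^{j-1}.$$

This contradicts $j\ge i$. □

The following is a standard statement of Poincaré–Perron type. We include the short proof.

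**Lemma 8.** *Let $A$ be symmetric and positive semidefinite. Suppose that $w_t\ne0$ and $w_{t+1}=Aw_t+o(\|w_t\|)$. Then $Aw_t=\lambda w_t+o(\|w_t\|)$ for some eigenvalue $\lambda$ of $A$.*

**Proof.** Take consecutive distinct eigenvalues $\mu<\mu'$. Split $w_t=w_t^-+w_t^+$ according to the eigenvalues $\le\mu$ and $\ge\mu'$, and put $s_t=\|w_t^-\|/\|w_t^+\|\in[0,\infty]$.

Unless $s_t\to\infty$, there is $R>0$ with $s_t\le R$ infinitely often. Whenever $s_t\le R$, the recursion gives $s_{t+1}\le(\mu/\mu')s_t+o(1)$. So the bound $s_t\le R$ eventually persists, and $s_t\to0$.

Thus $s_t$ tends to $0$ or $\infty$ at each gap of the spectrum. Take for $\lambda$ the largest $\mu'$ with $s_t\to0$, or the smallest eigenvalue if there is none. □

By *normalized coordinates* we mean linear coordinates in which $I_c=I$. In them, $J=I-H(0)$ is symmetric and positive semidefinite, and Lemma 6 gives

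$$x_{t+1}=Jx_t+o(r_t),\qquad v_{t+1}=Jv_t+o(\|v_t\|),\qquad v_t=-\nabla F(x_t)+o(\|v_t\|).\tag{9}$$

By Lemma 8, $x_{t+1}=\lambda x_t+o(r_t)$ for an eigenvalue $\lambda$ of $J$, and $\lambda\le1$ because $x_t\to0$. This relation and (5) are invariant under linear changes of coordinates. The map $\mathcal E$ will always be applied in the original coordinates.

For $\lambda=1$ we need three known facts about an analytic $F$ with $F(0)=0$ and $\nabla F(0)=0$. On the set $\{F>0\}$, put

$$\kappa(x)=\frac{\|x\|\,\|\nabla F(x)\|}{F(x)},\qquad\sigma(x)=\frac{\langle x,\nabla F(x)\rangle}{F(x)}.$$

The numbers in brackets refer to Kurdyka et al. (2000).

**(F1)** [(1.1) and Lemma 4.3] Near $0$, we have $\|\nabla F\|\ge c|F|^{1-1/N}$ for some $N>1$, and $\kappa\ge c$. These are the Łojasiewicz and Bochnak–Łojasiewicz inequalities.

**(F2)** [Proposition 4.2] For each $\eta>0$, the set $W=\{F>0,\ |\sigma|\ge\eta\kappa\}$ is, near $0$, a finite disjoint union of sets $W_q$ indexed by positive rationals. On $W_q$, the ratio $F(x)/\|x\|^q$ lies between two positive constants, and $\sigma(x)\to q$ as $x\to0$.

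**(F3)** [Proposition 5.1] Let $\Phi(x)=F(x)/\|x\|^m$ with $m$ rational. Only finitely many real numbers are limits of $\Phi(x)$ along sequences $x\to0$ with $\|x\|\,\|\nabla\Phi(x)\|\to0$.

Steps 2 and 3 of the next proof adapt Section 6 of that paper to discrete time.

**Lemma 9.** *If $\lambda=1$, then (5) holds for a rational $\alpha\in(0,1]$. Moreover, $F(x_t)\asymp t^{-1-2\alpha}$ and $H(0)v_t=o(\|v_t\|)$.*

**Proof.** We use normalized coordinates. A subscript $t$ on a function denotes its value at $x_t$. Put $e_t=x_t/r_t$, $\nu_t=\nabla F(x_t)/\|\nabla F(x_t)\|$ and $\beta_t=\langle\nu_t,e_t\rangle/\kappa_t=\sigma_t/\kappa_t^2$.

*Step 1: increments.* Apply Lemma 8 to $v_t$. Its eigenvalue is at most 1, since $v_t\to0$. If it were smaller, $r_t\le\sum_{s\ge t}\|v_s\|$ would decay geometrically, contrary to $r_{t+1}/r_t\to1$. Hence $H(0)v_t=o(\|v_t\|)$ and $\|v_{t+1}\|/\|v_t\|\to1$. Taylor's formula and (9) give

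$$F_t-F_{t+1}=(1+o(1))\|v_t\|^2.\tag{10}$$

Summing over the tail shows that $F_t>0$ and $\|v_t\|^2=o(F_t)$. Put $T_t=-\log F_t$ and $\tau_t=T_{t+1}-T_t$. Then $T_t\to\infty$, $\tau_t\to0$ and

$$\tau_t\sim\|v_t\|^2/F_t\sim\kappa_t\|v_t\|/r_t\sim\kappa_t^2F_t/r_t^2.\tag{11}$$

Since $1/\kappa_t$ is bounded, it follows that

$$v_t/r_t=-\tau_t\big(\nu_t/\kappa_t+o(1)\big),\qquad\log(r_t/r_{t+1})=\tau_t\big(\beta_t+o(1)\big).\tag{12}$$

We also have

$$c\,r_t^N\le F_t\le Cr_t^3.\tag{13}$$

For the first inequality, (10), (F1) and concavity give $\|v_t\|\le C(F_t^{1/N}-F_{t+1}^{1/N})$, which we sum over the tail. For the second, symmetry gives $|\langle H(0)x,x\rangle|\le C\|H(0)x\|^2$, and $H(0)x=\nabla F(x)+O(\|x\|^2)$. Hence $F_t\le C\|v_t\|^2+Cr_t^3$, and the first term is $o(F_t)$.

*Step 2: the exponent.* Choose $\eta$ in (F2) so small that $|\beta_t|\le1/(2N)$ whenever $x_t\notin W$. If the sequence eventually avoided $W$, then (12) would give $\log(1/r_t)\le(1/(2N)+o(1))T_t$, contrary to (13). Let $m$ be the largest $q$ for which $W_q$ is visited infinitely often. By (13), $3\le m\le N$. For $\Phi=F/\|x\|^m$,

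$$\log(\Phi_t/\Phi_{t+1})=\tau_t\big(1-m\beta_t+o(1)\big)\to0.\tag{14}$$

Outside $W$ we have $1-m\beta_t\ge1/2$, and so $\Phi_{t+1}<\Phi_t$.

Choose $C_0$ with $1/C_0\le\Phi\le C_0$ on $W_m$. On $W_q$ with $q<m$, we have $\Phi(x)\to\infty$ as $x\to0$. Therefore $C_0<\Phi_t\le2C_0$ implies $x_t\notin W$ and $\Phi_{t+1}<\Phi_t$. Also, $\Phi_t\le C_0$ implies $\Phi_{t+1}\le2C_0$ by (14).

So $\Phi_t\le2C_0$ from a late visit to $W_m$ onward, and eventually $W_m$ is the only part of $W$ that is visited. Since $\Phi_t$ decreases outside $W$ and there is always another visit to $W_m$, we also have $\Phi_t\ge1/C_0$.

*Step 3: convergence of $\Phi_t$.* Put $\delta_t=\|\nu_t-me_t/\kappa_t\|$. This sequence is bounded, and

$$\delta_t^2=1-2m\beta_t+m^2/\kappa_t^2,\qquad|m/\kappa_t-1|\le\delta_t,\qquad r_t\|\nabla\Phi(x_t)\|=\Phi_t\kappa_t\delta_t.\tag{15}$$

In $W_m$ we have $\beta_t=m/\kappa_t^2+o(1)$, so $1-m\beta_t=\delta_t^2+o(1)$. Outside $W$ we have $1-m\beta_t\ge1/2\ge c\delta_t^2$. In both cases,

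$$\log(\Phi_t/\Phi_{t+1})\ge\tau_t\big(c\delta_t^2-o(1)\big).\tag{16}$$

Suppose that $\Phi_t$ does not converge. Choose $h$ strictly between its lower and upper limits and outside the finite set in (F3). By (15), along a subsequence with $\delta_t\to0$ we have $\kappa_t\to m$ and $r_t\|\nabla\Phi(x_t)\|\to0$. Hence there is $\omega>0$ such that $\delta_t\ge\omega$ whenever $t$ is large and $|\Phi_t-h|\le\omega$.

At those times $\Phi_{t+1}<\Phi_t$ by (16). Since $\Phi_{t+1}-\Phi_t\to0$, the sequence crosses $h$ upward only finitely often, a contradiction. Thus $\Phi_t$ has a positive limit.

Summing (16) and using the Cauchy–Schwarz inequality, we find for each fixed $R$ that

$$\sum_{s=t}^{t'-1}\tau_s\delta_s\to0\quad(t\to\infty),\qquad\text{uniformly for }t'>t\text{ with }T_{t'}-T_t\le R.\tag{17}$$

*Step 4: size and direction.* Put $\gamma=1-2/m>0$. By (15), $m^2/\kappa_s^2=1+O(\delta_s)$. With (11) and the convergence of $\Phi_s$, this gives a constant $B>0$ such that

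$$1=B\,\tau_se^{\gamma T_s}\big(1+O(\delta_s)+o(1)\big).$$

Sum over $s<t$. Since $\tau_s\to0$, we have $\sum\tau_se^{\gamma T_s}\sim e^{\gamma T_t}/\gamma$. The terms containing $\delta_s$ contribute $O(e^{\gamma(T_t-R)})$ over the range $T_s<T_t-R$, and $o(e^{\gamma T_t})$ over the rest by (17). As $R$ is arbitrary, $t\sim(B/\gamma)e^{\gamma T_t}$. With $\alpha=1/(m-2)\le1$, both $t^{1+2\alpha}F_t$ and $t^\alpha r_t$ therefore have positive limits.

The component of $\nu_t$ orthogonal to $e_t$ has norm at most $\delta_t$. So (12) gives $\|e_{t+1}-e_t\|\le\tau_t(C\delta_t+o(1))$. When $s/t$ stays in a compact subset of $(0,\infty)$, the difference $T_s-T_t$ is bounded, and (17) gives $e_s-e_t\to0$ uniformly. This proves (5). □

## Appendix B

**Proof of Theorem 1.** By (7), $\|\nabla F(x_t)\|\asymp\|v_t\|$ and

$$\langle-v_t,\nabla F(x_t)\rangle=\langle v_t,G_tv_t\rangle\ge c\|v_t\|\,\|\nabla F(x_t)\|.$$

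Lemma 7 with $w=-v_t/\|v_t\|$ gives

$$\|b_t\|\ge c\|v_t\|^2/r_t.\tag{18}$$

Since $r_t\to0$, the remainder in (8) is $o(\|b_t\|)$. Hence $\|a_t\|\ge c\|v_t\|^2/r_t>0$, and $\dot\theta^{(t)}$ is defined. By (1) and Lemma 6,

$$\|\dot\theta^{(t)}-\theta^{(t+1)}\|=\frac{\|v_t\|\,\|v_{t+1}\|}{\|a_t\|}\le Cr_t.$$

Finally, $r_{t+1}=O(r_t)$ by (7). □

**Proof of Theorem 3.** Put $z_t=\dot\theta^{(t)}-\theta^{(t+1)}$, so that

$$[z_t]^{-1}=[v_{t+1}]^{-1}-[v_t]^{-1}.\tag{19}$$

Let $\lambda$ be the eigenvalue found after (9).

If $0<\lambda<1$, then (2) gives $\dot\theta^{(t)}-\theta^*=o(r_t)$, and $r_t\asymp r_{t+1}\asymp r_{t+2}$. If $\lambda=0$, then $\|v_t\|\sim r_t$ and $\|v_{t+1}\|=o(\|v_t\|)$. In that case (19) gives $z_t=v_{t+1}+o(r_{t+1})$, and so $\dot\theta^{(t)}-\theta^*=x_{t+2}+o(r_{t+1})=o(r_{t+1})$. This proves (a).

If $\lambda=1$, Lemma 9 gives (5), and Theorem 1 gives the finiteness in (6). For the lower bound, suppose that $\|\dot\theta^{(t)}-\theta^*\|\le\rho\,r_{t+1}$ for all $t\ge t_0$, where $0<\rho<1$. Since $r_{t+1}\sim r_{t+2}$, it suffices to prove $\rho\ge1/(1+\alpha)$.

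Let $\mathcal B(x)$ be the closed ball with center $x$ and radius $\rho\|x\|$. Inversion exchanges $\mathcal B(x)$ and $(1-\rho^2)^{-1}\mathcal B([x]^{-1})$. By hypothesis $-z_{s-1}\in\mathcal B(x_s)$, so

$$-[z_{s-1}]^{-1}\in(1-\rho^2)^{-1}\mathcal B([x_s]^{-1}),\qquad s>t_0.$$

By (5) and dominated convergence,

$$\sum_{s=t_0+1}^t[x_s]^{-1}=\frac{t\,[x_t]^{-1}}{1+\alpha}+o(t/r_t),\qquad\sum_{s=t_0+1}^t\frac1{r_s}\sim\frac t{(1+\alpha)r_t}.$$

The sum of (19) telescopes. Hence $-[v_t]^{-1}$ lies within $o(t/r_t)$ of the ball

$$\frac t{(1+\alpha)(1-\rho^2)}\,\mathcal B([x_t]^{-1}).$$

Inverting again, we see that $-v_t$ lies within $o(r_t/t)$ of $(1+\alpha)t^{-1}\mathcal B(x_t)$. Therefore

$$\log(r_t/r_{t+1})\ge\frac{(1-\rho)(1+\alpha)-o(1)}t.$$

Summing and using $r_t\asymp t^{-\alpha}$ gives $(1-\rho)(1+\alpha)\le\alpha$, that is, $\rho\ge1/(1+\alpha)$. □

**Proof of Theorem 4.** We first use normalized coordinates, so that $K'=K^\perp$. Let $\Pi$ be the orthogonal projection onto $K$, and put $u_t=\Pi x_t$. Since $\lambda=1$, we have $x_t=u_t+o(r_t)$. By Lemma 9, $v_t=\Pi v_t+o(\|v_t\|)$.

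By (8) and (18), $b_t\neq0$, $\|v_t\|^2=o(\|b_t\|)$ and $a_t=-b_t+o(\|b_t\|)$. Thus

$$b_{t+1}=b_t+H(x_t)a_t+O(\|v_t\|^2)=Jb_t+o(\|b_t\|),$$

and Lemma 8 applies to $b_t$. Its eigenvalue is at most 1, since $b_t\to0$. A smaller value would make $a_t$, $v_t$ and $x_t$ decay geometrically. So the eigenvalue is 1, and $b_t=\Pi b_t+o(\|b_t\|)$.

By (9), the $K'$-component of $\nabla F(x_t)$ is $o(\|v_t\|)$. Since $H(0)$ is invertible on $K'$, we get $x_t=u_t+\zeta(u_t)+o(\|v_t\|)$. For $u,\xi\in K$, the definition of $\zeta$ gives

$$\nabla F(u+\zeta(u))=\nabla\varphi(u),\qquad H(u+\zeta(u))\big(\xi+D\zeta(u)\xi\big)=\nabla^2\varphi(u)\xi.$$

Put $u=u_t$, and take the scalar product of the second identity with $v_t$. Since $D\zeta(0)=0$, this yields $\Pi b_t=\nabla^2\varphi(u_t)\Pi v_t+o(\|b_t\|)$. Hence

$$v_t=-\nabla\varphi(u_t)+o(\|v_t\|),\qquad a_t=-\nabla^2\varphi(u_t)\Pi v_t+o(\|a_t\|).\tag{20}$$

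As $v_t\neq0$, we have $\varphi\not\equiv0$. Also $p\ge3$, because $H(0)$ vanishes on $K$.

If $\nabla P$ has no zero in $K\setminus\{0\}$, then $\|v_t\|\asymp r_t^{p-1}$. Summing (10) gives $F_t\asymp t^{1-2\alpha(p-1)}$. Comparison with Lemma 9 gives $\alpha=1/(p-2)$.

Now assume only that $\alpha=1/(p-2)$. Then $r_t^{p-2}\asymp1/t$, and (20) gives $v_t=O(r_t/t)$ and $a_t=O(r_t/t^2)$. For fixed $0<h<1$ and $k=\lfloor ht\rfloor$, these bounds and (5) give

$$kv_t+O(h^2r_t)=x_{t+k}-x_t=\big((1+h)^{-\alpha}-1\big)x_t+o(r_t).$$

Divide by $hr_t$, and let $t\to\infty$ and then $h\to0$. We obtain

$$v_t=-\alpha x_t/t+o(r_t/t).\tag{21}$$

By (20), $\nabla P(u_t)=\alpha x_t/t+o(r_t/t)$. Euler's identity gives $\nabla^2P(u)u=(p-1)\nabla P(u)$, and $(p-1)\alpha=1+\alpha$. The second relation in (20) therefore becomes

$$a_t=\alpha(1+\alpha)x_t/t^2+o(r_t/t^2).\tag{22}$$

Relations (21) and (22) also hold in the original coordinates. There, Taylor expansion of (19) gives

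$$[z_t]^{-1}=\frac{a_t}{\|v_t\|^2}-\frac{2\langle a_t,v_t\rangle v_t}{\|v_t\|^4}+O\Big(\frac{\|a_t\|^2}{\|v_t\|^3}\Big)=-\frac{1+\alpha}\alpha[x_t]^{-1}+o(1/r_t).$$

Thus $z_t=-\alpha x_t/(1+\alpha)+o(r_t)$. Adding $x_{t+1}=x_t+o(r_t)$ completes the proof. □

**Proof of Theorem 5.** Let $i$ and $j$ be as in (3). In case (a) of Theorem 3, $r_j=o(r_i)$ and $r_t=o(r_j)$. Hence $\|x_t-x_j\|/\|x_j-x_i\|\to0$, and $\ddot\theta^{(t)}=\dot\theta^{(t-2)}$ for large $t$. The claims follow from Theorem 3(a).

In case (b), put $\mu=2^{-\alpha}\in[1/2,1)$. By (5),

$$x_j=\mu x_i+o(r_i),\qquad x_t=\mu^2x_i+o(r_i).$$

So $\|x_t-x_j\|/\|x_j-x_i\|\to\mu>1/4$, and the first branch of (3) is used for large $t$. By (2), it is defined and $\ddot\theta^{(t)}-\theta^*=o(r_i)=o(r_t)$. □
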